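# Sharp Limits on the Stabilization of Critical Clusters in Linearized Inverter-Based Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract**—A droop-controlled microgrid with uniform $R/X$ ratio, droop ratio and filters splits into clusters, one for each eigenvalue of its weighted admittance matrix. Clusters above a threshold $\mu_{cr}$ are unstable, and a modification that preserves uniformity removes at most one of them. We determine how much more can be achieved when uniformity is given up. The setting is the unloaded linearized model with line dynamics and a bounded spectrum, under two conditions on the two-bus system that we verify for a benchmark. Bounded changes to $r$ inverters or lines can stabilize a microgrid only if it has $O(r/\delta)$ clusters exceeding $\mu_{cr}$ by $\delta$ or more, whatever its size and topology. Specially constructed radial networks attain this order. In particular, *raising* a single droop gain can stabilize arbitrarily many clusters. For a single gain we also find the exact leading constant for small retunings, and the exact order when the retuning has a relative tolerance $e^{-L}$, namely $L\log(1+1/(L\delta))$.

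## I. Introduction

Grid-forming inverters increasingly perform the tasks of synchronous machines, and droop control is the usual way to operate them in parallel [2]. The admissible droop gains are limited by oscillatory instabilities, whose analysis has to include the dynamics of the lines [3]. These instabilities were traced in [4] to tightly connected groups of inverters, called critical clusters.

Gorbunov, Vorobev and Peng [1] made this notion exact for uniform microgrids. They associated each cluster with an eigenvalue of a weighted admittance matrix and compared the eigenvalues with a topology-independent threshold. They also showed that the eigenvalues grow with the droop gains, and concluded that stabilization must target the inverters and lines of the critical clusters.

Later work mainly supplies stability certificates. The threshold test was carried over to non-uniform systems in [5], where it is noted that exceeding the threshold need not cause instability. Decentralized conditions for heterogeneous inverters appear in [6], [7], and an exact criterion for lossless static networks in [8]. Heterogeneity is also known to improve the stability of some generator networks [9]. To our knowledge, none of these works bounds the number of unstable clusters that a few non-uniform elements can remove.

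This paper determines the order of that number for the model of [1]. Under Assumptions 1 and 2 of Section III, the contributions are as follows:

1. If $u$ clusters exceed the threshold by at least $\delta$, any stabilization with bounded parameters must modify at least a constant times $\delta u$ elements (Theorem IV.2).
2. This order is attained on suitable radial networks. One gain per modified inverter suffices, and it may be either raised or lowered (Theorem V.3).
3. For one retuned gain, we find the sharp constant for small retunings and the sharp order of the dependence on the tuning tolerance (Theorems VI.1 and VI.2).

The methods come from the theory of non-selfadjoint operators. The eigenvalues of a Jacobi matrix with a rank-one imaginary part can be placed anywhere in a half-plane [10], a fact that rests on Livšic's characteristic function. Lemma V.2 is a counterpart for the fifth-order inverter model, with estimates independent of the network size. The rate $1/\delta$ parallels the weak-type estimates of Matsaev and Krein for Volterra operators [11]. We count eigenvalues through the growth of a perturbation determinant, as in [12], and treat gain tolerance by Tannenbaum's conformal mapping idea [13].

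## II. Problem Statement

Consider a connected microgrid with an inverter at each of its $v$ buses. Let $M$ and $N$ be the diagonal matrices of the positive frequency and voltage droop gains $m_i$ and $n_i$. Let $\mathcal B$ be the network Laplacian weighted by the inverse line reactances. The microgrid is *uniform* if all lines have the same ratio $\rho=R/X>0$, all power filters are identical, and $M=kN$.

The clusters of a uniform microgrid correspond to the eigenvalues $\mu_i\ge0$ of $C=M\mathcal B$. For $\delta>0$ put
$$u(\delta)=\#\{i:\ \mu_i\ge\mu_{cr}+\delta\}.$$
This count always refers to the uniform microgrid *before* any modification.

Rescaling both gains of one inverter is a rank-one change of $\mathcal B^{1/2}M\mathcal B^{1/2}$. Changing the length of one line is a rank-one change of $M^{1/2}\mathcal BM^{1/2}$. Both matrices have the spectrum of $C$. By interlacing, a stabilization that preserves uniformity therefore needs at least one modification per unstable cluster.

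For example, suppose that many inverters feed a common hub and that several clusters are unstable. No proportional retuning of the hub inverter can restore stability. If only one of its two gains is changed, however, the clusters become coupled and interlacing no longer decides the matter. We ask how large $u(\delta)$ can be when $r$ unrestricted modifications stabilize the system.

## III. Modeling Approach

### A. The state-space model

We use the unloaded model of [1], linearized at the flat voltage profile, with time measured in units of $1/\omega_0$:
$$
\begin{aligned}
&\dot\theta_i=\omega_i,\quad T_i\dot\omega_i=-\omega_i-m_i(\nabla^TI_d)_i,\quad T_i\dot V_i=-V_i+n_i(\nabla^TI_q)_i,\\
&\dot I_d=X^{-1}\nabla V-\mathcal PI_d+I_q,\qquad \dot I_q=X^{-1}\nabla\theta-\mathcal PI_q-I_d .
\end{aligned}\tag{1}
$$
Here $\nabla$ is the $l\times v$ incidence matrix of the $l$ lines. The diagonal matrices $X$ and $\mathcal P$ hold the reactances and the $R/X$ ratios, and $T_i=\omega_0\tau_i$ are the filter constants. The system is *stable* if its characteristic polynomial $\chi$ has a simple root at $0$, due to the common angle, and all other roots have negative real part.

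Put $W=X^{-1/2}\nabla$, $E_M=WMW^T$ and $E_N=WNW^T$. Then $\mathcal B=W^TW$, and $E_M$ has the same nonzero eigenvalues as $C$. Suppose that $\mathcal P=\rho\mathbf 1$ and $T_i=T$, and write $g=1+Ts$, $h=\rho+s$. Eliminating the inverter states leaves the matrix
$$\begin{bmatrix}h\mathbf 1&-\mathbf 1-E_N/g\\ \mathbf 1+E_M/(sg)&h\mathbf 1\end{bmatrix}$$
acting on $(X^{1/2}I_d,X^{1/2}I_q)$. Hence
$$\chi(s)=T^{-2v}(sg^2)^{v-l}\det\big[sg^2h^2\mathbf 1+(sg\mathbf 1+E_M)(g\mathbf 1+E_N)\big].\tag{2}$$
In the uniform case the determinant is, up to a constant, a product of the cluster polynomials of [1]. In our units these are
$$p(s,\mu)=ksg^2(1+h^2)+g(k+s)\mu+\mu^2.\tag{3}$$

### B. Assumptions on the two-bus system

Fix $\rho,k,T$ and a number $\Lambda>\mu_{cr}$. All uniform microgrids below have these parameters and satisfy $\mu_i\le\Lambda$.

**Assumption 1.** For $0<\mu\le\Lambda$, the polynomial $p(\cdot,\mu)$ has roots on the imaginary axis only at $\mu=\mu_{cr}$. These form one simple pair $\pm j\Omega$, whose real part has a positive derivative in $\mu$.

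**Assumption 2.** $k+\mu_{cr}\ne kT(\mu_{cr}-T\Omega^2)$.

Section IV uses only Assumption 1. Sections V and VI use both.

Let $s_c$ be one of $\pm j\Omega$, and let $\lambda(\mu)$ be the root with $\lambda(\mu_{cr})=s_c$. For small $\mu>0$ all roots of (3) are stable, since the root near $0$ is $-\mu/(1+\rho^2)+O(\mu^2)$. Moreover, (3) has no positive real root. Its only roots in the open right half-plane are therefore $\lambda(\mu)$ and $\overline{\lambda(\mu)}$, for $\mu_{cr}<\mu\le\Lambda$.

As a polynomial in $\mu$, (3) has two roots with sum $-g(k+s)$, and
$$\operatorname{Im}[g(k+s)]=(1+kT+2T\operatorname{Re}s)\operatorname{Im}s.\tag{4}$$
Thus at $s=\lambda(\mu)$ the second root is not real. It follows that $\lambda$ is injective and $\lambda'\ne0$ on $[\mu_{cr},\Lambda]$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the parameters declared fixed. They never depend on the network, its size, $r$ or $\delta$.

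### C. Retuning a single gain

To *retune by $\varepsilon$* means to multiply either $n_0$ or $m_0$, at one inverter labelled $0$, by $1+\varepsilon$, where $\varepsilon>-1$ and $\varepsilon\neq0$. The *size* of the retuning is $S=|\varepsilon|m_0\mathcal B_{00}$.

A retuning adds $\varepsilon yy^T$ to $kE_N$ or to $E_M$, where $y=\sqrt{m_0}\,We_0$. Let $\chi_0$ and $\chi$ be the characteristic polynomials before and after it. By (2),
$$D(s):=\frac{\chi(s)}{\chi_0(s)}=1+\varepsilon\sum_i\sigma_i\frac{q(s)+\mu_i}{p(s,\mu_i)}.\tag{5}$$
Here $q=sg$ for the voltage gain and $q=kg$ for the frequency gain. The $\sigma_i$ are the squared coordinates of $y$ in an orthonormal eigenbasis of $E_M$.

Near $s_c$ we use the coordinate $z$ defined by $s=\lambda(\mu_{cr}+z)$. Let $\mu_{cr}+\zeta(z)$ be the second root of $p(s,\cdot)$. Partial fractions turn (5) into
$$D=d+aG,\qquad G(z)=\sum_i\frac{c_i}{x_i-z},\qquad d(z)=1+\tilde a(z)G(\zeta(z)),\tag{6}$$
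where $x_i=\mu_i-\mu_{cr}$, $c_i=|\varepsilon|\sigma_i$, $\sum c_i=S$, and
$$a=\operatorname{sgn}(\varepsilon)\,\frac{q+\mu_{cr}+z}{g(k+s)+2(\mu_{cr}+z)},\qquad \tilde a=\operatorname{sgn}(\varepsilon)-a .$$
For either gain, direct calculation gives
$$\gamma:=|\operatorname{Im}a(0)|=\frac{\Omega\,|k+\mu_{cr}-kT(\mu_{cr}-T\Omega^2)|}{|\partial_\mu p(s_c,\mu_{cr})|^2},\tag{7}$$
which is positive by Assumption 2. We choose the sign of $s_c$ so that $\operatorname{Im}a(0)=\gamma$, and set
$$\beta=\operatorname{Im}\lambda'(\mu_{cr})\big/\operatorname{Re}\lambda'(\mu_{cr}).$$

By (4), $\zeta(0)$ is not real. Fix $R_0<\min(1,\mu_{cr},\Lambda-\mu_{cr})$ so small that on $|z|\le2R_0$ the coordinate is analytic and univalent, $|a-a(0)|\le\gamma/4$, and $|\operatorname{Im}\zeta|\ge2R_0$. Define the unstable set
$$\mathcal U=\{|z|\le R_0:\ \operatorname{Re}\lambda(\mu_{cr}+z)\ge0\}.$$
Near $0$ it is described by $\operatorname{Re}z\ge\beta\operatorname{Im}z+O(|z|^2)$. Finally, write $f^\#(z)=\overline{f(\bar z)}$.

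## IV. Lower Bound on the Number of Modifications

In this section an inverter may receive arbitrary new values of $m_i,n_i,T_i$. A line may be added, removed, or given an arbitrary new resistance and reactance. The modification is *$\Lambda'$-bounded* if, afterwards, the eigenvalues of $M\mathcal B$ and $N\mathcal B$, the $R/X$ ratios and the numbers $1/T_i$ are all at most a fixed $\Lambda'$.

Suppose that such a modification of $r\geq 1$ elements stabilizes a uniform microgrid. We write both systems on the same set of lines. An absent line is a zero row of $W$ and contributes the stable pair $-\rho\pm j$. Put $D=\chi/\chi_0$ and $H=r^{-1}\log|D|$. Let $\Gamma$ be the set of all roots of $p(\cdot,\mu)$ for $0\le\mu\le\Lambda$.

**Lemma IV.1.** *Fix $c>0$. If $\operatorname{Re}s>0$, $|s|\le1/c$ and $\operatorname{dist}(s,\Gamma\cup j\mathbb R)\ge c|s-s_c|$, then $-H(s)\lesssim1/|s-s_c|$.*

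*Proof.* Write each system in its own variables $M^{-1/2}\theta$, $M^{-1/2}\omega$, $N^{-1/2}V$, $X^{1/2}I_d$, $X^{1/2}I_q$. Inverters and lines are then coupled through $WM^{1/2}$ and $WN^{1/2}$, so both state matrices $A_0$ and $A$ have norm $O(1)$. They differ only in the rows and columns of at most $3r$ states. Hence $A-A_0$ has rank at most $6r$.

A singular value decomposition of $WM^{1/2}$ splits $A_0$ orthogonally into $5\times5$ blocks with characteristic polynomials proportional to (3), together with direct summands of the block for $\mu=0$. Cramer's rule gives $\|(s-A_0)^{-1}\|\lesssim1+\operatorname{dist}(s,\Gamma)^{-5}$. Since $D=\det(\mathbf 1-(A-A_0)(s-A_0)^{-1})$,
$$H(s)\le O(1)+30\log^+\frac1{\operatorname{dist}(s,\Gamma)}.\tag{8}$$
The same determinant formula gives $|H|\lesssim1$ for all sufficiently large $|s|$.

The function $H$ is subharmonic off $\Gamma$. By stability it is harmonic in $\mathcal O=\{\operatorname{Re}s>0\}\setminus\Gamma$. This set is a half-plane with two disjoint slits, so it is connected. Harnack's inequality and (8) give $|H|\lesssim1$ on each fixed compact subset of $\mathcal O$. It remains to treat small $x=|s-s_c|$.

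Near $s_c$, the set $\Gamma$ is a regular analytic arc. On each side of it, take a small open disc tangent at $s_c$ in which $\operatorname{dist}(s',\Gamma)\gtrsim|s'-s_c|^2$. The point $s$ lies in one of these discs, say $\Delta$, at distance $\asymp x$ from its boundary. By (8), for a suitable constant $c'>0$ the function
$$P(s')=c'+60\log\frac1{|s'-s_c|}-H(s')$$
is nonnegative and superharmonic in $\Delta$. It is $O(1)$ at a fixed point $s_0\in\Delta\cap\mathcal O$.

The function $P$ is harmonic in a disc of radius $\asymp x$ about $s$. By Harnack's inequality, $P\ge P(s)/3$ on the concentric circle of half that radius. The Green function of $\Delta$ with pole $s$ is $O(1)$ on this circle and is $\gtrsim x$ at $s_0$. The minimum principle gives $P(s_0)\gtrsim xP(s)$. Therefore $-H(s)\le P(s)\lesssim1/x$. ∎

We shall twice use the following consequence of the Schwarz lemma.

**(J)** *Let $f$ be analytic with $|f|\le1$ in a disc. If $|f|\ge e^{-L}$ at some point of the concentric disc of half the radius, then $f$ has at most $5L$ zeros in the smaller disc.*

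Indeed, each such zero contributes a Blaschke factor of modulus at most $4/5$ at that point.

**Theorem IV.2.** *Under Assumption 1, if a $\Lambda'$-bounded modification of $r$ inverters and lines stabilizes a uniform microgrid, then*
$$u(\delta)\lesssim r/\delta\qquad\text{for all }\delta>0.$$
*The constant depends only on $\rho,k,T,\Lambda,\Lambda'$.*

*Proof.* Choose two rays from $s_c$ into the open right half-plane, one on each side of the direction $\lambda'(\mu_{cr})$. Let $\mathcal D$ be the union of a small sector between them and a thin neighborhood of the rest of the arc $\lambda((\mu_{cr},\Lambda])$. Lemma IV.1 applies on $\partial\mathcal D\setminus\{s_c\}$, and there $\operatorname{Re}(s-s_c)^{-1}\gtrsim|s-s_c|^{-1}$. For a large constant $c'$, the function
$$f(s)=\frac1{D(s)}\exp\Big(-\frac{c'r}{s-s_c}\Big)$$
therefore satisfies $|f|\le1$ on this boundary.

By stability, $f$ is analytic in $\mathcal D$. It tends to $0$ at $s_c$, because $D$ is rational. Hence $|f|\le1$ in $\mathcal D$. Moreover, $f$ vanishes at $\lambda(\mu_i)$ for each $\mu_i>\mu_{cr}$, to the order of the multiplicity of $\mu_i$.

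For $0<x\le\Lambda-\mu_{cr}$, the domain $\mathcal D$ contains a disc of radius $\asymp x$ about $\lambda(\mu_{cr}+x)$. The disc of half that radius contains a point at distance $\gtrsim x$ from $\Gamma\cup j\mathbb R$. At this point $|f|\ge e^{-O(r/x)}$ by Lemma IV.1.

By (J), for some constant $c>0$, at most $O(r/x)$ eigenvalues satisfy $|\mu_i-\mu_{cr}-x|\le cx$. Summing over $x=\delta(1+c)^n$, $n\ge0$, proves the claim. ∎

*Remark.* Only the rank and the norm of $A-A_0$ were used. The bound thus covers any stabilizing change of the scaled state matrix with bounded norm and rank $O(r)$, including static feedback from remote measurements.

## V. Stabilization by a Single Droop Gain

We now fix the type of gain and the value of $\varepsilon$. The construction first prescribes the near-critical modes of the retuned system, and then finds a star network that has them.

**Lemma V.1.** *Let $\mu_1,\dots,\mu_l>0$ be distinct, and let $\sigma_i>0$ satisfy $\sum\sigma_i/\mu_i<1$. Then these are the data in (5) for a uniform star with $l$ leaves and hub $0$.*

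*Proof.* Put $\hat y=(\sqrt{\sigma_i})_i$. The matrix $\operatorname{diag}(\mu_i)-\hat y\hat y^T$ is positive definite. In an orthonormal eigenbasis it becomes $\operatorname{diag}(b_e)$ with $b_e>0$, and $\hat y$ becomes a vector $y$.

No $y_e$ vanishes, since otherwise $\operatorname{diag}(\mu_i)$ would have an eigenvector orthogonal to $\hat y$. We may therefore take $y_e>0$. Choose any $m_0>0$, orient all lines toward the hub, and give line $e$ the reactance $X_e=m_0/y_e^2$. Give its leaf the gain $m_e=b_eX_e$. Then $\sqrt{m_0}\,We_0=y$ and $E_M=\operatorname{diag}(b_e)+yy^T$, as required. ∎

**Lemma V.2.** *There are constants $\kappa_0,c_*>0$ with the following property. Let $z_1,\dots,z_l$ satisfy $\operatorname{Im}z_n>0$, $|z_n|\le R_0/4$ and $\kappa:=\sum\operatorname{Im}z_n\le\kappa_0$. Put*
$$\Theta_0(z)=\prod_{n=1}^l\frac{z-z_n}{z-\bar z_n}.$$
*Then there is a uniform star with $l$ leaves and spectrum in $[0,\Lambda)$ such that:*

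1. *retuning its hub by $\varepsilon$ has size $S=(\kappa/\gamma)(1+O(\kappa+\max|z_n|))$;*
2. *$u(\delta)\ge\pi^{-1}\sum_n\arg(\delta-\bar z_n)-1$ for $0<\delta\le R_0/2$;*
3. *retuning its hub by $t\varepsilon$ makes it stable whenever $|t-1|<c_*\min_{\mathcal U}|\Theta_0|$.*

*Proof.* *Step 1: an equation for $G$.* Consider the Banach algebra of Laurent series on $|z|=R_0$ with norm $\|\sum f_iz^i\|=\sum|f_i|R_0^i$. Let $\Pi$ be the projection onto the negative powers, and put $\mathcal If=(f-f^\#)/(2j)$. Let $\mathcal W$ be the real subspace of series with real coefficients and only negative powers.

Elements of $\mathcal W$ are analytic outside the disc. For any $G\in\mathcal W$ we can thus define $d$ and $D=d+aG$ as in (6). Then $d$ is analytic in $|z|\le2R_0$, and $G\mapsto D-1$ is a bounded linear map. We solve
$$\Pi\,\mathcal I\log D=\frac{\log\Theta_0}{2j}=-\sum_{i\ge1}\frac{\sum_n\operatorname{Im}(z_n^i)}{i\,z^i}.\tag{9}$$
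Since $|\operatorname{Im}(z_n^i)|\le i|z_n|^{i-1}\operatorname{Im}z_n$, the right side has norm $O(\kappa)$, independently of $l$.

The left side is a smooth map from a neighborhood of $0$ in $\mathcal W$ to $\mathcal W$. Its derivative at $0$ is $G\mapsto\Pi(bG)$, where $b=\mathcal Ia$. Since $|b-\gamma|\le\gamma/4$ on $|z|\le2R_0$, this derivative has the bounded inverse $f\mapsto\Pi(f/b)$. For small $\kappa_0$, the inverse function theorem gives a solution
$$G=\Pi\Big(\frac{\log\Theta_0}{2jb}\Big)+O(\kappa^2),\qquad\|G\|\lesssim\kappa.\tag{10}$$

By (9), the series $\varphi=\mathcal I\log D-(\log\Theta_0)/(2j)$ has real coefficients, no negative powers and norm $O(\kappa)$. With $\Theta=\Theta_0e^{2j\varphi}$ we have $D=\Theta D^\#$ on the circle. Using $G^\#=G$, we obtain
$$G=\frac{\Theta d^\#-d}{a-\Theta a^\#},\qquad\frac1D=\frac{a/\Theta-a^\#}{ad^\#-a^\#d}.\tag{11}$$
These formulas continue $G$ and $D$ meromorphically into the disc. Hence $G$ is rational and vanishes at infinity. Its poles are among the zeros of $a-\Theta a^\#$.

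*Step 2: the poles are real and their weights are positive.* On the circle, $a-\Theta a^\#=2jb+O(\kappa)$ does not vanish and has winding number zero. It has $l$ poles in the disc, so it has exactly $l$ zeros there, counted with multiplicity.

For real $x$ we have $a-\Theta a^\#=a(1-e^{-2j\Phi})$, where
$$\Phi(x)=\sum_n\arg(x-\bar z_n)+\arg a(x)-\varphi(x).$$
All these arguments lie in $(0,\pi)$, and $\arg a$ stays away from $0$ and $\pi$. The sum over $n$ is $O(\kappa)$ at $x=R_0/2$ and $l\pi-O(\kappa)$ at $x=-R_0/2$. Hence $\Phi(R_0/2)<\pi$ and $\Phi(-R_0/2)>l\pi$.

There are therefore points $x_i\in(-R_0/2,R_0/2)$ with $\Phi(x_i)=i\pi$ for $i=1,\dots,l$. They account for all $l$ zeros. Each level is thus crossed exactly once, and $\Phi'(x_i)<0$. Computing the residues in (11) gives
$$G(z)=\sum_{i=1}^l\frac{c_i}{x_i-z},\qquad c_i=\frac{\operatorname{Im}(a\bar d)}{|a|^2\,|\Phi'|}\bigg|_{x_i}.$$
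Each $c_i$ is positive because $d=1+O(\kappa)$.

*Step 3: the star.* Comparing the coefficients of $1/z$ in (10) gives $\sum c_i=(\kappa/\gamma)(1+O(\kappa+\max|z_n|))$. For small $\kappa_0$, Lemma V.1 applies to $\mu_i=\mu_{cr}+x_i$ and $\sigma_i=c_i/|\varepsilon|$. This produces the star and proves claim 1. Claim 2 follows from $u(\delta)\ge\lfloor\Phi(\delta)/\pi\rfloor$ and $\arg a-\varphi>0$.

By (11), $|1/D|\lesssim1+1/|\Theta_0|$ in the disc. Since $D$ is a real rational function of $s$, the corresponding bound holds near $\bar s_c$. On the rest of the closed right half-plane, the fractions in (5) are uniformly bounded for $|\mu_i-\mu_{cr}|\le R_0/2$, so $D=1+O(\kappa)$ there. As $0\in\mathcal U$ and $|\Theta_0(0)|=1$, we conclude that
$$|D(s)|\gtrsim\min_{\mathcal U}|\Theta_0|\qquad\text{for }\operatorname{Re}s\ge0.$$

After retuning by $t\varepsilon$, the characteristic polynomial is a constant times
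$$sg^2\,[1+t(D-1)]\prod_{i=1}^lp(s,\mu_i).$$
In the closed right half-plane the roots of the product are simple, and each is cancelled by a pole of $D$. The bracket vanishes only where $D=1-1/t$. For small $c_*$, the lower bound on $|D|$ excludes this. ∎

**Theorem V.3.** *Let Assumptions 1 and 2 hold, and fix either type of gain and any $\varepsilon>-1$, $\varepsilon\ne0$. For every $r\ge1$ and every sufficiently small $\delta$, there is a uniform radial microgrid with $u(\delta)\gtrsim r/\delta$ that becomes stable when $r$ inverters are retuned by $\varepsilon$.*

*Proof.* Fix $z_*$ with $|z_*|=1$, $\operatorname{Im}z_*>0$ and $\operatorname{Re}z_*<\beta\operatorname{Im}z_*$. For small $\delta$, the point $\delta z_*$ lies outside $\mathcal U$. Apply Lemma V.2 to $l=\lfloor\kappa_0/\delta\rfloor$ copies of this point. The retuned star is stable, and $u(\delta)\ge l\arg(1-\bar z_*)/\pi-1\gtrsim1/\delta$.

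For $r>1$, join $r$ such stars into a tree by very long lines of ratio $\rho$. The eigenvalues of $C$ do not decrease, and they stay below $\Lambda$. By continuity, any root of $\chi$ in the closed right half-plane is close to $0$.

For small $s$, the determinant in (2) vanishes only if $sQ+E_M$ is singular, where
$$Q=g\mathbf 1+g^2h^2(g\mathbf 1+E_N)^{-1}=\mathbf 1+\rho^2(\mathbf 1+E_N)^{-1}+O(|s|).$$
A null vector $w$ gives $s=-w^*E_Mw/w^*Qw$. This has negative real part, since $E_M$ is positive definite on a tree. The joined system is therefore stable. ∎

*Remark.* In these stars the sensitivities used in [1] are $\partial\log\mu_i/\partial\log m_0=\sigma_i/\mu_i$. By decreasing $\kappa_0$, their sum over *all* clusters can be made as small as desired while $u(\delta)\asymp1/\delta$. The hub thus appears non-critical for every cluster. Raising $m_0$ even moves every nonzero eigenvalue of $C$ upward, yet it stabilizes the system. The tuning rules of [1] can therefore fail as soon as one inverter departs from the common droop ratio.

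## VI. Retuning Size and Tolerance Analysis

### A. The exact constant for a small retuning

Like $\mu_{cr}$, the constant in the next theorem is computed from the two-bus system alone.

**Theorem VI.1.** *Let Assumptions 1 and 2 hold, fix the type of gain and the sign of $\varepsilon$, and put*
$$K=\frac\gamma\pi\sup_{0<\vartheta<\pi}\vartheta(\beta+\cot\vartheta).$$

1. *If a retuning of size $S$ stabilizes a uniform microgrid, then $u(\delta)\le(K+o(1))S/\delta+O(1)$ as $S\to0$, uniformly in the network and in $\delta$.*
2. *For fixed $\varepsilon$, as $S\to0$ and $\delta/S\to0$, there are uniform stars with $u(\delta)\ge(K-o(1))S/\delta$ that are stabilized by a retuning of size at most $S$.*

*Proof.* For claim 2, choose $\beta'<\beta$ and $\vartheta$ so that $\vartheta(\beta'+\cot\vartheta)$ is positive and close to the supremum. Put $z_1=\delta(\beta'+j)/(\beta'+\cot\vartheta)$. Then $z_1\notin\mathcal U$ for small $\delta$, and $\arg(\delta-\bar z_1)=\vartheta$. Apply Lemma V.2 to $\lfloor\gamma'S/\operatorname{Im}z_1\rfloor$ copies of $z_1$, where $\gamma'<\gamma$. The size is eventually at most $S$, and
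$$u(\delta)\ge\frac{\gamma'}{\pi}\,\vartheta(\beta'+\cot\vartheta)\,\frac S\delta-2.$$
The coefficient can be brought arbitrarily close to $K$.

For claim 1, put $F=-1/G$ and $\alpha=a/d=a+O(S)$. The Cauchy–Schwarz inequality gives $\operatorname{Im}F=\operatorname{Im}G/|G|^2\ge\operatorname{Im}z/S$ in the upper half-plane. For small $S$ we also have $\operatorname{Im}\alpha^\#\le-\gamma/2$. Therefore
$$\Theta=\frac{F-\alpha}{F-\alpha^\#}$$
is analytic on the closed upper half of the disc $|z|\le R_0$, has modulus one on the diameter, and satisfies
$$|\Theta-1|\le\frac{|\alpha-\alpha^\#|}{\gamma/2+\operatorname{Im}z/S}.\tag{12}$$
Its zeros are zeros of $D$, so they lie outside $\mathcal U$.

The map $\xi=z/(1+z^2/R_0^2)$ takes the half-disc onto the upper half-plane, and the diameter onto $[-R_0/2,R_0/2]$. Let $\xi_n$ be the interior zeros of $\Theta$ in this coordinate. The Poisson–Jensen formula at $\xi_*=j\sqrt S$ reads
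$$\sum_n\log\left|\frac{\xi_*-\bar\xi_n}{\xi_*-\xi_n}\right|-\frac{\sqrt S}\pi\int_{|t|\ge R_0/2}\frac{\log|\Theta(t)|}{t^2+S}\,dt=-\log|\Theta(\xi_*)|.$$
By (12), the right side is at most $(2\gamma+o(1))\sqrt S$. By (12) and dominated convergence, $\int\log^+|\Theta|\,t^{-2}dt=o(1)$. Applying $\log(1/x)\ge(1-x^2)/2$ to each Blaschke factor, we obtain
$$\sum_n\frac{\operatorname{Im}\xi_n}{(\sqrt S+|\xi_n|)^2}\le\gamma+o(1),\qquad\int_{|t|\ge R_0/2}\big|\log|\Theta|\big|\,\frac{dt}{t^2}\lesssim1.\tag{13}$$

By Theorem IV.2, only $O(1)$ eigenvalues have $x_i>R_0/4$. Let $u'$ be the number in $[\delta,R_0/4]$. Each of these is simple and is a pole of $G$, since otherwise $\chi=\chi_0D$ would vanish at $\lambda(\mu_i)$.

Between consecutive poles of $G$ lies exactly one pole of $F$. On the real axis, $\arg\Theta=2\arg(F-\alpha)$ modulo $2\pi$. The angle $\arg(F-\alpha)$ lies in $(-\pi,0)$ and jumps from $0$ to $-\pi$ at each pole of $F$. Hence a continuous argument of $\Theta$ increases by at least $2\pi(u'-2)$ between the first and the last of these eigenvalues.

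To bound this increase, factor $\Theta$ into its Blaschke product and its outer function. By (13), the outer function contributes $O(1)$. A zero $\xi_n$ contributes twice the angle that the interval subtends at $\xi_n$.

Since the zeros avoid $\mathcal U$, we have $|t-\xi_n|\gtrsim t+|\xi_n|$ for $0\le t\le R_0/4$. If $|\xi_n|\ge S$, the subtended angle is therefore
$$\lesssim\frac{\operatorname{Im}\xi_n}{|\xi_n|(1+|\xi_n|)}\le\frac{2\operatorname{Im}\xi_n}{(\sqrt S+|\xi_n|)^2}.$$
By (13), these zeros contribute $O(1)$ in total.

The zeros with $|\xi_n|<S$ satisfy $\sum\operatorname{Im}\xi_n\le(\gamma+o(1))S$ by (13). They also satisfy $\operatorname{Re}\xi_n\le(\beta+o(1))\operatorname{Im}\xi_n$, because they avoid $\mathcal U$. Each subtends an angle of at most $\vartheta_n=\arg(\xi(\delta)-\bar\xi_n)$, and
$$\xi(\delta)=\operatorname{Re}\xi_n+\operatorname{Im}\xi_n\cot\vartheta_n\le(\beta+\cot\vartheta_n+o(1))\operatorname{Im}\xi_n.$$
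Multiplying by $\vartheta_n$ and summing gives $\sum\vartheta_n\le(\pi K+o(1))S/\xi(\delta)$. Since $1/\xi(\delta)=1/\delta+\delta/R_0^2$, claim 1 follows. ∎

### B. The effect of a finite tolerance

Theorem V.3 assumes an exactly tuned gain. Fix $\varepsilon$ and the type of gain. Let $U(\delta,\eta)$ be the largest value of $u(\delta)$ over uniform microgrids in which retuning one inverter by $t\varepsilon$ gives stability for *every* $t\in[1-\eta,1+\eta]$.

**Theorem VI.2.** *Under Assumptions 1 and 2, for all sufficiently small $\delta,\eta>0$,*
$$U(\delta,\eta)\asymp L\log\Big(1+\frac1{L\delta}\Big),\qquad L=\log\frac1\eta,$$
*with constants independent of $\delta$ and $\eta$.*

*Proof.* *Upper bound.* If $\delta\ge1/L$, the right side is $\asymp1/\delta$ and Theorem IV.2 applies. Suppose that $\delta<1/L$.

In the right half-plane, $D$ omits all the values $1-1/t$, and hence the segment $[-\eta/2,\eta/2]$. The relation $D=\frac\eta4(f+1/f)$ therefore defines an analytic function with $|f|<1$, whose zeros are the poles of $D$. As in the preceding proof, stability makes every unstable cluster a simple pole.

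For $\delta\le x\le1/L$, the interior of $\mathcal U$ contains a disc of radius $\asymp x$ about $z=x$. If the disc of half that radius contains two poles, then $G$ vanishes at a point between them. At that point $|D|=|d|\lesssim1$, because $S\le|\varepsilon|\Lambda$, and so $|f|\gtrsim\eta$. By (J), the smaller disc contains $O(L)$ poles.

The interval $[\delta,1/L]$ is covered by $O(\log(1+1/(L\delta)))$ such discs. Finally, $u(1/L)\lesssim L$ by Theorem IV.2.

*Lower bound.* Take $z_*$ as in Theorem V.3. Apply Lemma V.2 to $\nu$ copies of each of the points $2^i\delta z_*$, $0\le i<J$. We require $\nu2^J\delta\le\kappa_1$, where $\kappa_1\le\min(\kappa_0,R_0/4)$ is a small constant.

Near $0$, a sector around the direction $z_*$ avoids $\mathcal U$. Hence $|z-z_n|\gtrsim|z|+|z_n|$ for $z\in\mathcal U$, and
$$\log\frac1{|\Theta_0(z)|}=\frac12\sum_n\log\Big(1+\frac{4\operatorname{Im}z\operatorname{Im}z_n}{|z-z_n|^2}\Big)\lesssim\sum_n\frac{|z||z_n|}{(|z|+|z_n|)^2}\lesssim\nu.$$
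If $\nu\le cL$ for a small constant $c$, then $|\Theta_0|\ge\sqrt\eta$ on $\mathcal U$. The star then has the required tolerance once $\eta<c_*^2$. Each point satisfies $\arg(\delta-\bar z_n)\ge\arg(1-\bar z_*)$, so $u(\delta)+1\gtrsim\nu J$.

Choose $\nu=\lfloor\min(cL,\kappa_1/(2\delta))\rfloor$ and $J=\lfloor\log_2(\kappa_1/(\nu\delta))\rfloor\geq 1$. If the minimum is $cL$, then $\nu\asymp L$ and $J\gtrsim\log(1+1/(L\delta))$. Otherwise $\nu\asymp1/\delta$. In both cases $\nu J\gtrsim L\log(1+1/(L\delta))$, which is large when $\delta$ and $\eta$ are small. ∎

With a fixed small tolerance, one gain can thus still stabilize an unbounded number of clusters, but only of order $\log(1/\delta)$. Reaching the order $1/\delta$ requires a tolerance exponentially small in $1/\delta$.

## VII. Numerical Evaluation

We verify the assumptions for the parameters $\rho=1.4$ and $k=3$ of [1], with the filter constant $T=10$ used in [5]. Then
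$$p=300s^5+900s^4+1059s^3+(186+10\mu)s^2+(8.88+31\mu)s+3\mu+\mu^2.$$
For $\mu>0$, the point $s=0$ is not a root. At a root $s=j\sqrt w$ with $w>0$, the imaginary part gives $31\mu=1059w-300w^2-8.88$. Substitution into the real part gives exactly
$$30000w^4-180800w^3+545173w^2-32104.68w-248.9952=0.$$
The second derivative of this quartic, $360000w^2-1084800w+1090346$, has a negative discriminant. The quartic is thus convex and negative at $0$, so it has exactly one positive root, $w\approx0.067168$.

This gives $\Omega\approx0.2592$ and $\mu_{cr}\approx1.964$, close to the value $1.97$ reported in [1]. At $s=j\Omega$,
$$\partial_sp\approx-136.85+43.92j,\qquad\partial_\mu p\approx6.257+8.034j,\qquad\lambda'\approx0.02437+0.06653j.$$
Assumption 1 therefore holds for every $\Lambda>\mu_{cr}$. The two sides of Assumption 2 are approximately $4.96$ and $38.8$, and (7) gives $\gamma\approx0.0845$. The resulting constants are as follows.

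| Retuning | $\beta$ | $K$ |
|---|---|---|
| Lower $n_0$ or raise $m_0$ | $2.73$ | $0.122$ |
| Raise $n_0$ or lower $m_0$ | $-2.73$ | $0.027$ |

In the limit of Theorem VI.1, a small increase of one frequency droop gain can therefore stabilize about $4.5$ times as many clusters as a decrease of the same size, each on its most favorable network.

## VIII. Conclusion

Within the uniform class, each modification removes at most one unstable cluster. Outside it, under the stated assumptions, the best possible yield is of order $1/\delta$ clusters per modified element, where $\delta$ is their excess over the threshold. The upper bound holds for every topology, and a single droop gain at the hub of a star attains it. For a single gain, a fixed small tuning tolerance reduces the yield to order $\log(1/\delta)$.

The extremal networks are designed for the purpose, and we do not claim that a given microgrid can be stabilized through one gain. The constant in Theorem IV.2 is not explicit, and loaded operating points are not covered.
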